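\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\operatorname{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\CP}{\mathcal{CP}}

\begin{document}

\title{Exact minimax exponents for decompounding counts at logarithmic intensity, with an application to discrete stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound Poisson count with an arbitrary cluster-size law is observed $n$ times, its intensity being asymptotically proportional to $\log n$. The local minimax exponent for estimating the intensity, or any fixed cluster probability, is shown to be the value of an optimal stopping problem for planar Brownian motion. The exponent is positive even when no zero is observed. It is attained, without moment assumptions or knowledge of the law, by a weighted regression on geometrically censored empirical transforms.
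\end{abstract}

\section{Introduction}

Many models for heavy-tailed counts are compound Poisson: the count is the total size of a Poisson number of independent clusters. Examples are the discrete stable family of \citet{SvH} and the discrete Linnik and Poisson--Tweedie families. \citet{DMPP} estimate parameters from the probability generating function (p.g.f.) after censoring the count by a geometric variable. In the discrete stable case their estimator of the intensity $\lambda$, the mean number of clusters, needs no zeros in the sample. It does rely on the exact form of the cluster law. We ask how well the intensity and the cluster probabilities can be estimated without such an assumption, and whether censoring is still the right tool.

This is the decompounding problem. For fixed $\lambda$, rates equal or close to $n^{-1/2}$ are available (see \citealp{BG03,BG04}, \citealp{dBM}, \citealp{Coca}, \citealp{GMM}). However, the plug-in estimator of $\lambda$ has asymptotic variance $(e^\lambda-1)/n$, so this theory says little when $\lambda$ is comparable to $\log n$. That situation is common: the ratio $\lambda/\log n$ is about $0.76$ in the first data set of \citet{DMPP} and reaches $2.6$ in their simulations. For real-valued jumps, \citet{DK} give a Fourier estimator that is consistent while $\lambda$ stays below about $\frac14\log n$. \citet{Duval} shows that consistent estimation of centred jumps with finite variance is impossible when $\lambda$ grows as a large enough power of $n$. These works do not determine the best rate for counts when $\lambda$ is of order $\log n$.

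We determine its exponent. Suppose that $\lambda/\log n\to\tau\in(0,\infty)$, and let $J$ be a cluster size, with any law. Then the local minimax error for $\lambda$, and for each fixed cluster probability, is $n^{-\gamma(0)+o(1)}$, where
\begin{equation}\label{intro}
\gamma(0)=\frac12\sup_T\E\big[(1-\tau v(B_T))_+\big],\qquad v(s)=\E|1-s^J|^2 .
\end{equation}
Here $B$ is a planar Brownian motion started at $0$, and $T$ ranges over stopping times not exceeding its exit time from the unit disc. One explicit estimator attains this exponent for all $\tau$ and all cluster laws. Interior points of the disc correspond to censored data, and the boundary to the ordinary characteristic function. Procedures that use only the $n^{-1/2}$ accuracy of the empirical characteristic function always have a strictly smaller exponent, in the sense of Proposition~\ref{fourier}. We also find the exact constant $\kappa$ such that about $\kappa\log n$ cluster sizes can be recovered at a polynomial rate.

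Some of the ideas come from elsewhere. Regression on the log-modulus of an empirical transform goes back to \citet{Kou}. \citet{MS} and \citet{PSW} derive sample complexities for population recovery from extremal problems for analytic functions. The link between weighted spaces of analytic functions and subharmonic envelopes is familiar in complex analysis \citep{Dem,Ber}, and our use of the theorem of \citet{OT} follows Demailly.

Section~\ref{general} contains the estimator and the general results, Section~\ref{stable} treats discrete stable laws, and Section~\ref{disc} discusses the scope of the results. The proofs are collected in the Appendix.

\section{Decompounding by censoring}\label{general}

Let $\nu=(\nu_j)_{j\ge1}$ be non-negative with $\lambda=\sum_j\nu_j<\infty$. The compound Poisson law $\CP(\nu)$ has p.g.f.
\[
g(s)=e^{\psi(s)},\qquad \psi(s)=\sum_{j\ge1}\nu_j(s^j-1),\qquad |s|\le1 .
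\]
Thus $\nu_j$ is the mean number of clusters of size $j$. Let $X_1,\dots,X_n$ be a random sample from $\CP(\nu)$, write $L=\log n$, and let $\D$ be the open unit disc. The sequence $\nu$ depends on $n$. Our only assumption is that
\begin{equation}\label{A}
\sum_{j\ge1}|\nu_j/L-\tau q_j|\to0
\end{equation}
for some $\tau\in(0,\infty)$ and some probability distribution $q$ on $\{1,2,\dots\}$.

If $T_p$ is geometric on $\{1,2,\dots\}$ with parameter $p$ and independent of $X\sim\CP(\nu)$, then
\[
g\big((1-p)e^{i\omega}\big)=\E\big[e^{i\omega X}\mathbf 1_{\{X<T_p\}}\big].
\]
Each circle $|s|=1-p$ therefore carries the Fourier transform of the data that survive censoring at level $p$. For the empirical p.g.f.\ $\widehat g(s)=n^{-1}\sum_is^{X_i}$ we have
\begin{equation}\label{var}
1+n\E\Big|\frac{\widehat g(s)}{g(s)}-1\Big|^2=\frac{g(|s|^2)}{|g(s)|^2}
=\exp\Big(\sum_j\nu_j|1-s^j|^2\Big)=n^{\tau v(s)+o(1)}
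\end{equation}
uniformly on $\overline\D$, where $v(s)=\sum_jq_j|1-s^j|^2$. Put
\[
\beta(s)=\tfrac12\big(1-\tau v(s)\big)_+ .
\]
Where $\beta$ is positive, $\widehat g$ has relative error at most $n^{-\beta+o(1)}$. Elsewhere \eqref{var} guarantees nothing.

Let $\gamma$ be the least superharmonic function on $\D$ with $\gamma\ge\beta$. It exists because $\beta$ is continuous: take the lower semicontinuous regularization of the infimum of all superharmonic majorants \citep[Section 3.4]{Ran}. Clearly $\gamma\le1/2$. By the theorem of \citet{Dyn}, $\gamma$ is the value function for optimally stopping Brownian motion in the disc with payoff $\beta$, which gives \eqref{intro}. The proofs use only the definition by majorants.

We now define the estimator. For $n\ge3$ let $M=\lceil L^2\rceil$, $D_n=\{0<|s|\le1-1/L\}$ and
\[
\widehat\ell(s)=\max\{\log|\widehat g(s)|,-M\},\qquad
\widehat w(s)=1+\frac{\big|\sum_is^{X_i}\big|^2}{\sum_i|s|^{2X_i}} .
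\]
The ratio in $\widehat w$ is an effective sample size at $s$. Let $\widehat\psi(s)=-\widehat\lambda+\sum_{j=1}^M\widehat\nu_js^j$ minimize
\begin{equation}\label{Q}
Q(\varphi)=\int_{D_n}\big(\re\varphi-\widehat\ell\,\big)^2\,\widehat w\,dA
\end{equation}
over real polynomials $\varphi$ of degree at most $M$, where $dA$ is area measure. This is a weighted linear regression of $\widehat\ell$ on $1,\re s,\dots,\re s^M$. Its solution is unique and depends on the data alone.

By a \emph{target} we mean a quantity
\[
\theta(\nu)=\psi^{(k)}(s_0),\qquad\text{with } k\ge1,\ s_0\in\D,\quad\text{or}\quad k=0,\ s_0\in(-1,1),
\]
where $k$ and $s_0$ are fixed. The targets at $s_0=0$ are $-\lambda$ and $k!\,\nu_k$. The next two propositions form the main result.

\begin{prop}\label{upper}
Assume \eqref{A}. For every target and every $\varepsilon>0$,
\[
P\big(|\widehat\psi^{(k)}(s_0)-\theta(\nu)|\le n^{-\gamma(s_0)+\varepsilon}\big)\to1 .
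\]
\end{prop}

Since this holds along every sequence satisfying \eqref{A}, it holds uniformly over the neighbourhood $\mathcal B_n=\{\nu'\ge0:\sum_j|\nu_j'-\nu_j|\le1\}$. No estimator has a better exponent on $\mathcal B_n$, even if its centre is known.

\begin{prop}\label{lower}
Assume \eqref{A}, and fix a target and $\varepsilon>0$. There are $\rho\in(0,1)$ and, for large $n$, sequences $\nu^0,\nu^1$ with
\[
\nu^0_j=\max\{\nu_j,2\rho^j/L\},\qquad|\nu_j^1-\nu_j^0|\le\rho^j/L,\qquad
|\theta(\nu^1)-\theta(\nu^0)|\ge2n^{-\gamma(s_0)-\varepsilon},
\]
such that the total variation distance between $\CP(\nu^0)^{\otimes n}$ and $\CP(\nu^1)^{\otimes n}$ tends to $0$. If $s_0=0$ and $k\ge1$, the two laws have the same intensity. In particular, taking the infimum over all estimators,
\[
\liminf_n\ \inf_{\widetilde\theta}\ \sup_{\nu'\in\mathcal B_n}
P_{\nu'}\big(|\widetilde\theta-\theta(\nu')|\ge n^{-\gamma(s_0)-\varepsilon}\big)\ge\tfrac12 .
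\]
\end{prop}

We summarize the two statements by saying that the local minimax exponent of the target is $\gamma(s_0)$. As $\lambda\sim\tau L$, they apply at once to $\nu_k/\lambda$ as well.

\begin{cor}\label{main}
Under \eqref{A}, the intensity $\lambda$, each fixed $\nu_k$ and each fixed cluster probability $\nu_k/\lambda$ have local minimax exponent $\gamma(0)$. It is attained by $\widehat\lambda$, $\widehat\nu_k$ and $\widehat\nu_k/\widehat\lambda$.
\end{cor}

Let $v^*=\max_{|s|=1}v(s)$. The function $v$ is subharmonic. Hence, if $\tau v^*\le1$, then $\beta=(1-\tau v)/2$ is superharmonic, so $\gamma=\beta$ and $\gamma(0)=(1-\tau)/2$. In this range the plug-in estimator $-\log\widehat g(0)$ has the best exponent. For $\tau>1$ the same estimator is infinite with probability tending to one, yet the next result shows that $\gamma(0)$ remains positive.

Let $\gamma_\partial$ be the harmonic function on $\D$ with boundary values $\beta$. It corresponds to stopping only on the circle, that is, to using no censoring. In particular,
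\[
\gamma_\partial(0)=\frac1{4\pi}\int_{-\pi}^{\pi}\big(1-\tau v(e^{i\omega})\big)_+\,d\omega .
\]

\begin{prop}\label{fourier}
\emph{(i)} For all $\tau>0$ and all $q$, we have $0<\gamma_\partial<\gamma$ throughout $\D$.

\emph{(ii)} Assume \eqref{A} and fix a target. Suppose that an estimator satisfies $P^{\otimes n}(|\widetilde\theta-\theta(\nu')|\le n^{-c})\to1$, uniformly over $\nu'\in\mathcal B_n$ and over count laws $P$ whose characteristic function is everywhere within $n^{-1/2}$ of that of $\CP(\nu')$. Then $c\le\gamma_\partial(s_0)$.
\end{prop}

A guarantee derived only from the $n^{-1/2}$ accuracy of the empirical characteristic function has the stability assumed in (ii). It therefore cannot reach the optimal exponent.

Finally we let the cluster size grow with $n$. Define
\[
\kappa=\sup_{0<r<1}\frac{\min_{|s|=r}\gamma(s)}{\log(1/r)}\in(0,\infty].
\]

\begin{prop}\label{horizon}
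Assume \eqref{A}. If $0<c<\kappa$, then for some $\varepsilon>0$
\[
P\Big(\sum_{j\le cL}|\widehat\nu_j-\nu_j|\le n^{-\varepsilon}\Big)\to1,
\]
uniformly over $\mathcal B_n$. If $c>\kappa$, no estimator has this property for any $\varepsilon>0$. Moreover, $\kappa=\infty$ if $\tau v^*<1$, and $\kappa<\infty$ if $\tau v^*>1$.
\end{prop}

\section{Decompounding for the discrete stable family}\label{stable}

For $a\in(0,1)$, the discrete stable law $\mathcal{DS}(a,\lambda)$ has p.g.f.\ $\exp(-\lambda(1-s)^a)$. It is $\CP(\lambda q)$ for the Sibuya distribution $q_j=(-1)^{j+1}\binom aj$, which is of order $j^{-1-a}$ \citep{Dev}. Here
\[
v(s)=2\re(1-s)^a-(1-|s|^2)^a,\qquad v^*=2^{1+a},
\]
and $\gamma_\partial(0)$ equals
\[
G_a(\tau)=\frac1{4\pi}\int_{-\pi}^{\pi}\big(1-2\tau\re(1-e^{i\omega})^a\big)_+\,d\omega .
\]

\begin{cor}\label{ds}
Let the sample come from $\mathcal{DS}(a,\lambda)$, with $a\in(0,1)$ fixed and $\lambda/L\to\tau\in(0,\infty)$.

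\emph{(i)} If $\tau\le2^{-1-a}$, then $\gamma(0)=(1-\tau)/2$. If $\tau>2^{-1-a}$, then $\kappa<\infty$.

\emph{(ii)} For every $\tau$,
\[
G_a(\tau)<\gamma(0)\le G_a\big((1-2^{a-1})\tau\big).
\]
As $\tau\to\infty$, $G_a(\tau)\sim\frac{a}{2\pi(1+a)}\big(2\tau\cos\frac{\pi a}2\big)^{-1/a}$, so $\gamma(0)$ has exact order $\tau^{-1/a}$.

\emph{(iii)} For every $\varepsilon>0$ there are laws $\CP(\nu')$, with $\sup_j|\nu'_j/(\lambda q_j)-1|\to0$, whose intensity differs from $\lambda$ by at least $n^{-\gamma(0)-\varepsilon}$ and against which every test of $\mathcal{DS}(a,\lambda)$ has power at most its level plus $o(1)$.
\end{cor}

Part (iii) measures what the Sibuya assumption contributes to a parametric fit. Any accuracy for the mean number of clusters that is polynomially better than $n^{-\gamma(0)}$ rests on a feature of the model which the sample cannot check.

\section{Discussion}\label{disc}

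Geometric censoring was proposed by \citet{DMPP} as a way round missing moments. For decompounding at logarithmic intensity it also supplies accuracy that the uniform error of the empirical characteristic function does not reveal. Weighting all censoring levels and frequencies by their effective sample size then gives the best possible exponent.

The results concern exponents only. The factors $n^{o(1)}$ are not identified, and no claim is made about small samples or about $\lambda/\log n\to\infty$. For $\tau v^*>1$ the function $\gamma$ is characterized exactly, but we have no closed form for it. Proposition~\ref{fourier} also shows that optimality has a cost: no estimator keeps the exponent $\gamma$ under all departures of size $n^{-1/2}$ from the compound Poisson model.

\appendix
\section*{Appendix}
\section{Proofs}

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, $x$ or $s$. We write $U\lesssim V$ if $U\le n^{o(1)}V$, with a non-random $o(1)$ that does not depend on $x$ or $s$. For $X\sim\CP(\nu)$ let $h_x=P(X=x)$ and $F_x=P(X\le x)$. The first lemma reverses Chernoff's bound.

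\begin{lem}\label{chernoff}
For any compound Poisson law, the sequence $\Phi_x=\inf_{0<t\le1}g(t)t^{-x}$ is log-concave, and
\[
\tfrac34e^{-4\sqrt\lambda}\,\Phi_x\le F_x\le\Phi_x,\qquad x=0,1,\dots
\]
\end{lem}

\begin{proof}
The upper bound is Markov's inequality, and $\log\Phi_x$ is an infimum of affine functions of $x$. Since $F_0=\Phi_0$, let $x\ge1$.

For $t=e^{-y}<1$ let $P_t$ be the law with masses $h_zt^z/g(t)$. It is compound Poisson with rates $\nu_jt^j$. Let $m_t$ be its mean. Its variance satisfies $\sigma_t^2=\sum_jj^2\nu_je^{-jy}\le\lambda/y^2$. The function $m_t+2\sigma_t$ is continuous and tends to $0$ as $t\downarrow0$.

If $m_t+2\sigma_t=x$ for some $t<1$, Chebyshev's inequality gives $P_t(x-4\sigma_t\le X\le x)\ge3/4$. Hence
\[
F_x\ge\tfrac34\,g(t)\,t^{-x+4\sigma_t}\ge\tfrac34e^{-4\sqrt\lambda}\Phi_x .
\]
Otherwise $P_t(X\le x)\ge3/4$ for all $t<1$. Letting $t\uparrow1$ gives $F_x\ge3/4$, while $\Phi_x\le1$.
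\end{proof}

The second lemma shows that the random weights are neither too large nor too small. The difficulty is that $g(s)$ may be dominated by values below the sample minimum.

\begin{lem}\label{weights}
Under \eqref{A} there are events $E_n$, with $P(E_n)\to1$, on which

\emph{(i)} $(\widehat\ell-\re\psi)^2\,\widehat w\lesssim1$ on $D_n$;

\emph{(ii)} $n^{2\beta}\lesssim\widehat w$ on $\{0<|s|\le r\}$, for each fixed $r<1$.
\end{lem}

\begin{proof}
Let $N_x=\#\{i:X_i=x\}$ and $x_0=\min_iX_i$. Let $E_n$ be the event that $x_0\le M$ and
\begin{equation}\label{event}
\max\{N_x,(N_x-nh_x)^2\}\le L(x+1)^2\,nh_x\qquad\text{for all }x\ge0 .
\end{equation}
By Markov's inequality, \eqref{event} fails with probability $O(1/L)$. By \eqref{A} there is a fixed $K$ with $\sum_{j>K}\nu_j\le L/2$. With probability at least $n^{-1/2}$ no cluster exceeds $K$. Independently, with probability at least $1/2$, the clusters of size at most $K$ total at most $2K\lambda\le M$. Thus $F_M\ge n^{-1/2}/2$, and $P(E_n)\to1$. We now work on $E_n$.

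(i) Fix $s\in D_n$, and put $t=|s|$ and $S=(\sum_xN_xt^{2x})^{1/2}$. Then
\[
S\ge t^{x_0},\qquad t^M\le1/n,\qquad \widehat w=1+n^2|\widehat g|^2/S^2 .
\]
For $x\le2M$, \eqref{event} gives $|\sqrt{N_x}-\sqrt{nh_x}|\lesssim1$, and so
\begin{equation}\label{self}
|N_x-nh_x|\lesssim1+\sqrt{N_x}.
\end{equation}
Hence $|N_x-nh_x|t^x\lesssim S$ for $x_0\le x\le x_0+M$. Also $\sum_{x>x_0+M}(N_x+nh_x)t^x\le2nt^{x_0+M}\le2S$. Therefore
\begin{equation}\label{seen}
\sum_{x\ge x_0}|N_x-nh_x|\,t^x\lesssim S .
\end{equation}

We claim that
\begin{equation}\label{dich}
n\min\{|\widehat g(s)-g(s)|,\ |\widehat g(s)|\}\le A_nS
\end{equation}
for a non-random $A_n=n^{o(1)}$. If $x_0=0$, this follows from \eqref{seen}. Let $x_0\ge1$. By \eqref{self}, $nF_{x_0-1}\lesssim1$. The identity $g'=\psi'g$ gives $xh_x=\sum_{j\le x}j\nu_jh_{x-j}$, so $h_x\le\lambda F_{x-1}$ and $nF_{x_0}\lesssim1$.

By Lemma~\ref{chernoff}, the sequence $b_x=n\Phi_xt^x$ is log-concave, dominates $nh_xt^x$, and satisfies $b_{x_0}\lesssim t^{x_0}\le S$. Log-concavity implies that $b_x\le b_{x_0}$ either for all $x\le x_0$ or for all $x\ge x_0$. In the first case $\sum_{x<x_0}nh_xt^x\le Mb_{x_0}\lesssim S$, and \eqref{seen} yields $n|\widehat g-g|\lesssim S$. In the second case $\sum_{x\ge x_0}nh_xt^x\le(M+1)b_{x_0}+S\lesssim S$, and \eqref{seen} yields $n|\widehat g|\lesssim S$. This proves \eqref{dich}.

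Since $\re\psi\in[-2\lambda,0]\subset[-M,0]$,
\[
|\widehat\ell-\re\psi|\le\min\big\{M,\ \big|\log|g/\widehat g|\big|\big\}.
\]
If $n|\widehat g|\le2A_nS$, then $\widehat w\le1+4A_n^2$ and (i) holds. Otherwise \eqref{dich} gives $|g/\widehat g-1|\le A_nS/(n|\widehat g|)\le1/2$. Then $|\widehat\ell-\re\psi|\le2A_nS/(n|\widehat g|)$, so $(\widehat\ell-\re\psi)^2\widehat w\le1+4A_n^2$.

(ii) We have $(x+1)^4\le CL^4e^{x/L}$, and $\psi'\le CL$ on each compact subset of $[0,1)$. Hence, for $|s|\le r$,
\[
\sum_x(x+1)^4h_x|s|^{2x}\lesssim g(|s|^2e^{1/L})\le Cg(|s|^2).
\]
By \eqref{event} and the Cauchy--Schwarz inequality, $\widehat g(|s|^2)\lesssim g(|s|^2)$ and $n|\widehat g(s)-g(s)|^2\lesssim g(|s|^2)$. Therefore
\[
\frac{n|g(s)|^2}{g(|s|^2)}\le\frac{2n|\widehat g(s)|^2+2n|\widehat g(s)-g(s)|^2}{g(|s|^2)}
\lesssim\frac{n|\widehat g(s)|^2}{\widehat g(|s|^2)}+1=\widehat w(s).
\]
By \eqref{var} the left side is $n^{1-\tau v(s)+o(1)}$. Together with $\widehat w\ge1$, this gives (ii).
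\end{proof}

\subsection*{Proof of Proposition~\ref{upper}}

Work on $E_n$ and put $H=\widehat\psi-\psi$. Lemma~\ref{weights}(i) gives $Q(\psi)\lesssim1$. On $D_n$ the Taylor polynomial of $\psi$ of degree $M$ differs from $\psi$ by at most $\lambda/n$, and $\widehat w\le n+1$. Comparing with that polynomial gives $Q(\widehat\psi)\lesssim1$. By the triangle inequality and Lemma~\ref{weights}(ii),
\[
\int_{|s|\le r}(\re H)^2\,n^{2\beta}\,dA\lesssim1\qquad\text{for each fixed }r<1 .
\]
The value and the gradient of a harmonic function at the centre of a fixed disc are bounded by a constant times its $L^2$ norm on that disc. We apply this to $\re H$ on discs of small fixed radius and use the uniform continuity of $\beta$. For all fixed $r<1$ and $\eta>0$, and for large $n$, we obtain
\begin{equation}\label{raw}
|\re H(s)|+|H'(s)|\le n^{-\beta(s)+\eta},\qquad|s|\le r .
\end{equation}

Take $r$ so close to $1$ that $|\beta(rs)-\beta(s)|\le\eta$ on $\D$. Unless $H'\equiv0$, the function $2\eta-L^{-1}\log|H'(rs)|$ is superharmonic on $\D$. By \eqref{raw} it majorizes $\beta$, so it majorizes $\gamma$. Thus
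\[
|H'(rs)|\le n^{-\gamma(s)+2\eta},\qquad s\in\D .
\]
Let $Z$ be a compact subset of the open set $\{\gamma>c\}$. It has a compact neighbourhood $Z'$ in that set. We may choose $\eta$ with $\min_{Z'}\gamma>c+2\eta$, and then $r$ with $Z/r\subset Z'$. Hence, for large $n$,
\begin{equation}\label{compact}
\sup_Z|H'|\le n^{-c}.
\end{equation}
Let $c<\gamma(s_0)$. Taking for $Z$ a small closed disc about $s_0$, Cauchy's estimates give $|H^{(k)}(s_0)|\le Cn^{-c}$ for each $k\ge1$.

Now let $k=0$ and $s_0$ be real. Let $\Omega$ be the component of $\{\gamma>c\}$ that contains $s_0$. We claim that $\beta(s_1)>c$ for some $s_1\in\Omega$. If not, the function $\widetilde\gamma$ equal to $c$ on $\Omega$ and to $\gamma$ elsewhere majorizes $\beta$. It is lower semicontinuous, because $\gamma\le c$ on $\D\cap\partial\Omega$. It satisfies the local supermean inequality in $\Omega$, where it is constant. It also does so at points outside $\Omega$, because it equals $\gamma$ at those points and $\widetilde\gamma\le\gamma$ everywhere. So $\widetilde\gamma$ is a superharmonic majorant with $\widetilde\gamma(s_0)<\gamma(s_0)$, which is impossible.

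Join $s_1$ to $s_0$ by a fixed polygonal path in $\Omega$. We use \eqref{raw} at $s_1$ and integrate \eqref{compact} along the path. This gives $|H(s_0)|=|\re H(s_0)|\le Cn^{-c}$. As $c<\gamma(s_0)$ is arbitrary, the proof is complete. \qed

\subsection*{Proof of Proposition~\ref{lower}}

We use the one-dimensional case of the theorem of \citet{OT}. It states that if $\varphi$ is subharmonic on $\D$ and $\varphi(s_0)>-\infty$, then there is an analytic $\phi$ on $\D$ with $\phi(s_0)=e^{\varphi(s_0)/2}$ and $\int_\D|\phi|^2e^{-\varphi}dA\le C_0$, where $C_0$ is an absolute constant.

The functions $\beta$, $\gamma_\partial$ and $b$ below are extended to $|s|>1$ by their values at $s/|s|$.

\begin{lem}\label{perturb}
Let $b\ge0$ be continuous on $\overline\D$ with $b(\bar s)=b(s)$, and let $u\ge b$ be bounded and superharmonic on $\D$. Fix $s_0\in\D$, $k\ge0$ and $\eta>0$. There is $R>1$ such that, for large $n$, some function $\Delta$ with real Taylor coefficients, analytic near $\{|s|\le R\}$, satisfies
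\[
\Delta(1)=0,\qquad|\Delta(s)|\le n^{-b(s)-\eta}\quad(|s|\le R),\qquad|\Delta^{(k)}(s_0)|\ge n^{-u(s_0)-4\eta}.
\]
If $s_0=0$ and $k\ge1$, then also $\Delta(0)=0$.
\end{lem}

\begin{proof}
The theorem, applied to $\varphi=-2Lu$, gives $\phi$ with $\phi(s_0)=n^{-u(s_0)}$ and $\int_\D|\phi|^2n^{2b}dA\le C_0$. Choose $\delta\in(0,1)$ so that $b$ varies by at most $\eta$ over distances up to $4\delta$, and put $\chi(s)=s_0+(1-\delta)(s-s_0)$.

Since $\chi(\overline\D)\subset\D$, there are $R\in(1,2)$ and $\delta'\in(0,\delta)$ such that, for $|s|\le R$, the disc of radius $\delta'$ about $\chi(s)$ lies in $\D$. Its points are within $4\delta$ of $s$. The submean inequality for $|\phi|^2$ then gives $|\phi(\chi(s))|\le Cn^{-b(s)+\eta}$. Hence
\[
\widetilde\Delta(s)=n^{-3\eta}(1-s)(s-s_0)^k\phi(\chi(s))
\]
satisfies the required upper bound, and $|\widetilde\Delta^{(k)}(s_0)|=k!\,|1-s_0|\,n^{-u(s_0)-3\eta}$.

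Write $\widetilde\Delta=\Delta^{\rm r}+i\Delta^{\rm i}$, where both parts have real coefficients. They vanish at the real zeros of $\widetilde\Delta$, and they satisfy the upper bound because $b(\bar s)=b(s)$. For one of them the $k$th derivative at $s_0$ has modulus at least $|\widetilde\Delta^{(k)}(s_0)|/2$. We take that part as $\Delta$.
\end{proof}

\emph{The two laws.} Apply Lemma~\ref{perturb} with $b=\beta$, $u=\gamma$ and $\eta=\varepsilon/5$. Let $v_K(s)=\sum_{j\le K}q_j|1-s^j|^2$. Fix $K$ so that $\tau v_K\ge\tau v-\eta/4$ on $\overline\D$. Since $\tau v\ge1-2\beta$ there, continuity provides $\rho\in(1/R,1)$ with
\begin{equation}\label{vK}
\tau v_K(s)\ge1-2\beta(s)-\eta/2,\qquad|s|\le1/\rho .
\end{equation}

As $\Delta(1)=0$, we can write $\Delta(s)=\sum_{j\ge1}\Delta_j(s^j-1)$. Cauchy's estimates give $|\Delta_j|\le n^{-\eta}\rho^j\le\rho^j/L$. With $\nu^0$ as in the statement, put $\nu_j^\alpha=\nu^0_j+\alpha\Delta_j$ for $\alpha\in[0,1]$. Then $\theta(\nu^1)-\theta(\nu^0)=\Delta^{(k)}(s_0)$, which has the required size. The intensities differ by $-\Delta(0)$, and both $\nu^0$ and $\nu^1$ belong to $\mathcal B_n$.

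\emph{A common component.} Let
\[
\mu_j=(\nu_j^0-2\rho^j/L)\mathbf 1_{\{j\le K\}},\qquad\nu_j^*=\mu_j+\rho^j/L ,
\]
so that $\nu^\alpha\ge\nu^*$ for all $\alpha$. Let $g_\mu,g_*$ and $h^\mu,h^*$ be the corresponding generating and mass functions. We have $\mu_j/L\to\tau q_j$ for $j\le K$. Since $\mu$ has finite support, the middle identity in \eqref{var} holds for $g_\mu$ at every complex $s$. Lemma~\ref{perturb} and \eqref{vK} therefore give
\begin{equation}\label{key}
|\Delta(s)g_\mu(s)|^2\le n^{-1-\eta}g_\mu(|s|^2),\qquad|s|\le1/\rho .
\end{equation}

Let $d_x$ be the Taylor coefficients of $\Delta g_*$. For $0<t\le1/\rho$, the circle $|s|^2=te^{1/L}$ lies in $\{|s|\le\rho^{-3/4}\}$, where $|g_*/g_\mu|\le C$. Moreover $g_\mu(te^{1/L})\le Cg_\mu(t)$, because $K$ is fixed and $\mu_j=O(L)$. Cauchy's estimate on this circle and \eqref{key} yield
\begin{equation}\label{dx}
d_x^2\le Cn^{-1-\eta}e^{-x/L}g_\mu(t)\,t^{-x},\qquad0<t\le1/\rho .
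\end{equation}

The compound Poisson law with rates $\rho^j/L$ gives mass at least $\rho^x/(eL)$ to each $x\ge0$. We apply Lemma~\ref{chernoff} to the rates $\mu_j\rho^{-j}$. Their sum is $O(L)$, and their law has masses $h_y^\mu\rho^{-y}/g_\mu(1/\rho)$. We obtain
\[
\inf_{0<t\le1/\rho}g_\mu(t)t^{-x}\lesssim\sum_{y\le x}h^\mu_y\rho^{x-y}\le eL\,h^*_x .
\]
Together with \eqref{dx}, this gives
\begin{equation}\label{info}
\sum_x\frac{d_x^2}{h_x^*}\lesssim n^{-1-\eta}\sum_xe^{-x/L}\lesssim n^{-1-\eta}.
\end{equation}

\emph{The distance between the laws.} Let $h^\alpha$ and $\xi^\alpha$ be the mass functions of $\CP(\nu^\alpha)$ and $\CP(\nu^\alpha-\nu^*)$. Then $h^\alpha=h^**\xi^\alpha$. Differentiating the p.g.f.\ in $\alpha$ multiplies it by $\Delta$, so $\partial_\alpha h^\alpha=d*\xi^\alpha$. By the Cauchy--Schwarz inequality,
\[
(d*\xi^\alpha)_x^2\le h_x^\alpha\,\big((d^2/h^*)*\xi^\alpha\big)_x .
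\]
Therefore, by \eqref{info},
\[
\sum_x\Big(\sqrt{h_x^1}-\sqrt{h_x^0}\Big)^2
\le\frac14\int_0^1\sum_x\frac{(\partial_\alpha h_x^\alpha)^2}{h_x^\alpha}\,d\alpha
\le\frac14\sum_x\frac{d_x^2}{h_x^*}=o(1/n).
\]
The squared total variation distance between the $n$-fold products is at most $n$ times the left side, so it tends to $0$. The events $\{|\widetilde\theta-\theta(\nu^i)|<n^{-\gamma(s_0)-\varepsilon}\}$, $i=0,1$, are disjoint, and the minimax bound follows. \qed

\subsection*{Proof of Proposition~\ref{fourier}}

(i) Since $\beta$ is continuous and $\beta(1)=1/2$, we have $\gamma_\partial>0$. By the minimum principle, $\gamma-\gamma_\partial$ is a non-negative superharmonic function. It is positive everywhere if it is positive somewhere.

Write $\mathcal P$ for the Poisson integral and put $W=1-2\gamma_\partial=\mathcal P[\min(1,\tau v)]$. It suffices to find $r\in(0,1)$ with $\tau v(r)<W(r)$, because then $\gamma(r)\ge\beta(r)>\gamma_\partial(r)$.

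If $q$ has finite mean, dominated convergence gives $v(r)=o(1-r)$ as $r\uparrow1$. Harnack's inequality gives $W(r)\ge(1-r)W(0)/2$, and $W(0)>0$. So any $r$ close to $1$ will do.

If $q$ has infinite mean, let $f$ be its p.g.f. Then $v(s)=2\re(1-f(s))-(1-f(|s|^2))$ and $\mathcal P[v]=2\re(1-f)$. Hence
\[
W(r)-\tau v(r)=\tau\big(1-f(r^2)\big)-\mathcal P[(\tau v-1)_+](r).
\]
The first term divided by $1-r$ tends to infinity. The second is $O(1-r)$, because $(\tau v-1)_+$ vanishes near $1$. Again any $r$ close to $1$ will do.

(ii) Fix $\eta>0$ and repeat the construction in the proof of Proposition~\ref{lower} with $b=u=\gamma_\partial$. The targets now differ by at least $n^{-\gamma_\partial(s_0)-4\eta}$. Since $b=\beta$ for $|s|\ge1$, inequality \eqref{key} still holds for $1\le|s|\le1/\rho$. So \eqref{dx} holds with $t=1$, and
\[
\sum_x|h_x^1-h_x^0|\le\sum_x|d_x|\le CL\,n^{-(1+\eta)/2}=o(n^{-1/2}).
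\]
The law $P=\CP(\nu^0)$ is thus allowed both with $\nu'=\nu^0$ and with $\nu'=\nu^1$. This forces $2n^{-c}\ge n^{-\gamma_\partial(s_0)-4\eta}$ for large $n$, and $\eta$ is arbitrary. \qed

\subsection*{Proof of Proposition~\ref{horizon}}

Put $m(r)=\min_{|s|=r}\gamma(s)$. If $c<\kappa$, choose $r$ and $c'$ with $c\log(1/r)<c'<m(r)$. Apply \eqref{compact} to the circle $|s|=r$. On $E_n$, Cauchy's estimates give
\[
|\widehat\nu_j-\nu_j|\le n^{-c'}r^{-cL}=n^{-c'+c\log(1/r)},\qquad j\le cL .
\]
This proves the first claim. It is uniform over $\mathcal B_n$ because it holds along every sequence satisfying \eqref{A}, with the same $\varepsilon$.

Let $c>\kappa$, and suppose that estimators $\widetilde\nu_j$ have the stated property for some $\varepsilon>0$. Choose $r<1$ with $c\log(1/r)<\varepsilon$. Take $s_0$ with $|s_0|=r$ and $\gamma(s_0)=m(r)$, so that $\gamma(s_0)<c\log(1/r)$. With probability tending to one, uniformly over $\mathcal B_n$, the statistic $\sum_{j\le cL}j\widetilde\nu_js_0^{j-1}$ estimates $\psi'(s_0)$ with error at most
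\[
Cn^{-\varepsilon}+(\lambda+1)\sup_{j>cL}jr^{j-1}\lesssim n^{-c\log(1/r)} .
\]
This contradicts Proposition~\ref{lower}.

If $\tau v^*<1$, then $m(r)\ge(1-\tau v^*)/2$, so $\kappa=\infty$. If $\tau v^*>1$, there are $\zeta$ on the unit circle and $\delta>0$ such that $\beta=0$ on $\{s\in\overline\D:1-\re(\bar\zeta s)\le\delta\}$. The harmonic function $(1-\re(\bar\zeta s))/(2\delta)$ then majorizes $\beta$. Hence $m(r)\le(1-r)/(2\delta)$ and $\kappa\le1/(2\delta)$. \qed

\subsection*{Proof of Corollary~\ref{ds}}

Part (i) follows from $v^*=2^{1+a}$, the remark after Corollary~\ref{main}, and Proposition~\ref{horizon}. The lower bound in (ii) is Proposition~\ref{fourier}(i).

For the upper bound write $1-s=ye^{i\omega}$ with $|\omega|<\pi/2$. Concavity of $\log\cos$ gives $\cos^a\omega\le\cos(a\omega)$. Hence
\[
(1-|s|^2)^a\le(2y\cos\omega)^a\le2^a\re(1-s)^a .
\]
With $\tau'=(1-2^{a-1})\tau$, it follows that $\beta(s)\le\frac12(1-2\tau'\re(1-s)^a)_+$. The right side is subharmonic, so it lies below the Poisson integral of its boundary values. That integral is a harmonic majorant of $\beta$, whence $\gamma(0)\le G_a(\tau')$.

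The asymptotic formula for $G_a$ holds because $\re(1-e^{i\omega})^a$ is positive for $0<|\omega|\le\pi$ and is equivalent to $|\omega|^a\cos(\pi a/2)$ as $\omega\to0$.

For (iii), apply Proposition~\ref{lower} with $k=0$ and $s_0=0$. Since $\sup_j\rho^j/q_j<\infty$, we have $\nu^0=\lambda q$ for large $n$, and $\nu'=\nu^1$ has the stated properties. \qed

\end{document}
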